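# Distances in Generic Differential Privacy: Three Exact Cuboids Can Collapse a Data Cube

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When some cuboids of a data cube are released exactly, generic differential privacy requires a mechanism to behave alike on induced neighbors. Earlier work asks how much two neighbors can differ. We ask how many neighbor steps separate two arbitrary tables with the same exact cuboids.

Suppose that there are at least three exact cuboids, that they are pairwise disjoint, and that three of them have no count above $N/(300\log_2 2N)$. We prove that any two such $N$-row tables are within an absolute constant number of steps. An $\epsilon$-private mechanism then reveals only $O(\epsilon)$ nats about the entire table beyond its exact cuboids. The logarithm cannot be removed.

We also treat any three or more incomparable exact cuboids with no common dimension. Here we prove a constant bound for tables whose base counts are large enough and within a constant factor of one another, provided that every dimension has at least a suitable multiple of $\log N$ values.

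## 1. INTRODUCTION

*Generic differential privacy* was introduced by Kifer and Machanavajjhala [11] for data about which some statistics are already known exactly. It protects pairs of *induced neighbors*, which are tables that share those statistics and differ minimally. The study [1] applies it to data cubes. It computes the sensitivity for one or two exact cuboids, obtaining noise that does not grow with the number of rows, and leaves three or more cuboids open.

Sensitivity describes the worst pair of neighbors. Even if it is huge, that pair might be artificial, and a mechanism with data-dependent noise might still be accurate on ordinary tables. We therefore ask a different question: *how many induced-neighbor steps separate two given tables?* If the answer is $D$, no $\epsilon$-private mechanism distinguishes them by more than a factor $\exp(D\epsilon)$.

The answer changes abruptly at the third cuboid. Consider $n\times n\times n$ tables with $N$ rows and uniform 1-dim cuboids. If two of these cuboids are exact, some tables are at least $N/n$ steps apart. If all three are exact, *all* the tables are $O(1)$ steps apart as long as $N\le 2^{n/300}$. More generally, we prove the following.

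- For three or more disjoint exact cuboids, three of which have no count above $N/(300\log_2 2N)$, all tables with those cuboids are within an absolute constant distance (Theorem 3.1). The logarithm is necessary (Theorem 3.5).
- For any three or more incomparable exact cuboids, consider tables whose base counts are large and comparable. Suppose that the dimensions not shared by all exact cuboids have at least a suitable multiple of $\log N$ values. Then the distance is, up to a constant factor, the number of slices along the shared dimensions in which the tables differ (Theorem 4.1). With no shared dimension, it is bounded.

The constants are large, and the results should be read asymptotically.

**Organization.** Section 2 fixes the notation. Section 3 treats disjoint exact cuboids and arbitrary tables, and Section 4 treats overlapping exact cuboids and dense tables. Section 5 derives the consequences for private mechanisms. Related work is discussed in Section 6, and Section 7 concludes.

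## 2. BACKGROUND AND NOTATIONS

### 2.1 Data Cubes

There are $d$ dimensions $A_1,\dots,A_d$, and $\Omega=A_1\times\dots\times A_d$ is the set of *base cells*. A *table* is a multiset of rows, identified with its vector of counts $T\in\mathbb N^\Omega$. A *box* is a product $B_1\times\dots\times B_d$ with $B_i\subseteq A_i$. We write $e_x$ for a unit vector, and logarithms are to base 2.

A *cuboid* $C$ is a set of dimensions, and it has $\mathrm{size}(C)=\prod_{i\in C}|A_i|$ cells. For $u\in\mathbb R^\Omega$, we obtain $u[C]$ by summing out the dimensions outside $C$.

The background knowledge $\mathcal Q$ is a nonempty set of *exact cuboids*. We assume that none contains another. A cuboid is *computable* if it is contained in a member of $\mathcal Q$. Tables $T,T'$ are *consistent* if $T[C]=T'[C]$ for all $C\in\mathcal Q$.

### 2.2 Generic Differential Privacy

A *trade* is a vector $g\in\mathbb Z^\Omega$ with $g[C]=0$ for all $C\in\mathcal Q$. Write $h\sqsubseteq g$ if every entry of $h$ lies between $0$ and the corresponding entry of $g$. A nonzero trade $g$ is *primitive* if the only trades $h\sqsubseteq g$ are $0$ and $g$. The primitive trades form the *Graver basis*.

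**Definition 2.1** ([11]). *Two tables are induced neighbors if their difference is a primitive trade. A randomized algorithm $\mathcal K$ is $\epsilon$-private subject to $\mathcal Q$ if $\Pr[\mathcal K(T)\in S]\le\exp(\epsilon)\Pr[\mathcal K(T')\in S]$ for all induced neighbors $T,T'$ and all events $S$.*

This restates the condition of [11], because subsets of a shortest sequence of row insertions and deletions from $T$ to $T'$ correspond to vectors $h\sqsubseteq T'-T$. These are the *worst case* induced neighbors of [1].

**Definition 2.2.** *For consistent tables, $\mathrm{dist}(T,T')$ is the least number of steps from $T$ to $T'$, where each step passes from a table to an induced neighbor.*

Every $\epsilon$-private algorithm satisfies

$$\Pr[\mathcal K(T)\in S]\le\exp\big(\epsilon\,\mathrm{dist}(T,T')\big)\Pr[\mathcal K(T')\in S].\tag{1}$$

Let $S_{\mathcal Q}$ be the generic sensitivity of the base cuboid, that is, the largest $L^1$ norm of a primitive trade. Every trade $g$ is a sum of primitive trades $h\sqsubseteq g$. Hence consistent $N$-row tables satisfy

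$$\|T-T'\|_1/S_{\mathcal Q}\ \le\ \mathrm{dist}(T,T')\ \le\ N.\tag{2}$$

By [1, Lemma 4.2], $S_{\mathcal Q}=2$ for one exact cuboid, and $S_{\mathcal Q}=2\min\{\mathrm{size}(C_1\setminus C_2),\mathrm{size}(C_2\setminus C_1)\}$ for two.

## 3. BOUNDING DISTANCES FOR DISJOINT CUBOIDS

In this section, $\mathcal Q=\{C_1,\dots,C_k\}$ consists of $k\ge3$ pairwise disjoint cuboids.

**Theorem 3.1.** *Let $T,T'$ be consistent tables with $N\geq 1$ rows, and let $\mu$ be the largest count in $T[C_1]$, $T[C_2]$ and $T[C_3]$. Put $\eta=\mu\log(2N)$.*

*(i) If $\eta\le N/300$, then $\mathrm{dist}(T,T')$ is at most an absolute constant.*

*(ii) If $\eta\le2^{-33}N$, then $\mathrm{dist}(T,T')\le440$.*

We write a table as a list of rows with $k+1$ columns. Column $j\le k$ holds the projection on $C_j$, and the last column holds any remaining dimensions. Two lists of the same length are consistent exactly when, for every $j\le k$, their $j$-th columns are permutations of each other.

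The first three columns are the *key columns*. Two rows *clash* if they agree in some key column. In particular, a row clashes with itself.

### 3.1 Ladders

We first show how a large change can be made to depend on a single row.

**Definition 3.1.** *For an integer $m\ge1$, let $L=\max\{1,\lceil\log m\rceil\}$. A ladder of capacity $m$ consists of sets of rows $H_1,\dots,H_L$, called rungs, such that $|H_\ell|=\lceil m/2^\ell\rceil$ and rows of different rungs do not clash.*

Note that $|H_L|=1$ and $L\le\log(2m)$. Discarding rows gives a ladder of any smaller capacity.

**Lemma 3.2.** *Suppose $T$ contains a ladder of capacity $m$. Let $R$ be a set of at most $m$ rows of $T$, none of which clashes with a row of the ladder. If $T'$ is consistent with $T$ and is obtained by replacing the rows of $R$, then $\mathrm{dist}(T,T')\le2$.*

*Proof.* We may assume $|R|=m$. Put $H_0=R$ and $H=H_0\cup\dots\cup H_L$. Give *level* $\ell$ to the key values occurring in $H_\ell$. This is well defined because different sets do not clash.

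We form a list $W$ from $H$ by permuting columns 2 and 3. For each $0\le\ell<L$:

- move the column-2 entries of $H_{\ell+1}$ to the first $|H_{\ell+1}|$ rows of $H_\ell$;
- move the column-3 entries of $H_{\ell+1}$ to the last $|H_{\ell+1}|$ rows of $H_\ell$.

Fill the remaining positions of the two columns with the entries of $H_0$. Since $|H_{\ell+1}|\le|H_\ell|\le2|H_{\ell+1}|$, this is possible and has the following property.

(∗) A row of $W$ whose first entry has level $\ell<L$ has an entry of level $\ell+1$ in column 2 or 3.

The row whose first entry has level $L$ has level 0 in column 2. In a row of $H$, all three levels are equal. So $W$ and $H$ have no row in common.

We claim that the trade $g=W-H$ is primitive. A trade $h\sqsubseteq g$ has the form $W^*-H^*$ for consistent sub-tables $W^*\subseteq W$ and $H^*\subseteq H$. Let $H^*$ have $n_\ell$ rows of level $\ell$. Then each key column of $W^*$ has exactly $n_\ell$ entries of level $\ell$, and (∗) gives $n_\ell\le2n_{\ell+1}$ for $\ell<L$. If $n_L=0$, then every $n_\ell$ is zero and $h=0$. Otherwise $n_L=1$, and the same argument applied to $g-h$ gives $h=g$.

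Let $H'$ be obtained from $H$ by replacing $R$ with the new rows of $T'$. These rows are consistent with $R$, so all their key entries have level 0. The same proof shows that $W-H'$ is primitive. Therefore $T-H+W$ is an induced neighbor of both $T$ and $T'$. □

**Example 3.1.** For $m=4$, name each value by its level. Then $H$ consists of four rows $000$, two rows $111$ and one row $222$. The list $W$ is $010, 010, 001, 001, 120, 102, 200$. In general, rungs on 20 spare values per key column, holding about a million rows in total, allow a million other rows to be rewritten in two steps.

### 3.2 Rewriting an Arbitrary Set of Rows

A given set of rows may use every key value, and then it avoids no ladder. We handle this with seven ladders. We also use the fact that every permutation is a product of two involutions, each of which is a set of disjoint swaps.

**Lemma 3.3.** *Suppose $1\le m\le2^{-25}N$ and $\mu\log(2m)\le N/300$. If $T'$ is obtained from $T$ by permuting columns 2 and 3 within a set $R$ of at most $m$ rows, then $\mathrm{dist}(T,T')\le56$.*

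*Proof.* We choose seven ladders of capacity $m$, one rung at a time. Call a row *available* if it is outside $R$ and clashes with no row chosen so far.

To choose a rung of level $\ell$, put $t_\ell=2^{8+\lfloor\ell/3\rfloor}$. Split the values occurring in each key column greedily into at most $t_\ell$ groups, each occurring in at most $N/t_\ell+\mu$ rows. If at least $N/2$ rows are available, then some triple of groups contains at least

$$N/(2t_\ell^3)\ \ge\ 2^{-25-\ell}N\ \ge\ m/2^\ell$$

available rows. Take $\lceil m/2^\ell\rceil$ of them. This makes at most $3(N/t_\ell+\mu)$ further rows unavailable.

Since $\sum_{\ell\ge1}1/t_\ell=5/256$, the number of unavailable rows never exceeds

$$m+\tfrac{105}{256}N+21\mu L\ \le\ \left(2^{-25}+\tfrac{105}{256}+\tfrac{21}{300}\right)N\ <\ N/2.$$

So all seven ladders can be chosen. They lie outside $R$, and each key value occurs in at most one of them.

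Now consider a set of disjoint swaps in one column, within $R$. The two rows of a swap hold at most six key values, so some ladder clashes with neither row. Assign the swap to that ladder. By Lemma 3.2, all swaps assigned to one ladder can be performed together in two steps. This changes neither the ladders nor the rows of the other swaps.

An involution thus costs at most 14 steps. Four involutions suffice for the two columns. □

### 3.3 Sorting a Table

Order the values of each key column. A list is *$s$-sorted* if, for each $i\le s$, row $i$ holds the $i$-th smallest entry of every key column. Reordering the rows does not change the table. We need two observations about an $s$-sorted list.

**(S1)** For $q\le N-s$, the list can be made $(s+q)$-sorted by reordering the rows after the $s$-th and permuting columns 2 and 3 within at most $3q$ of those rows. To see this, sort by column 1. Then use rows $s+1,\dots,s+q$ together with the rows holding the entries they need.

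**(S2)** Two of the first $s$ rows do not clash if their positions differ by at least $\mu$. Also, the first $s-\mu$ rows clash with no row after the $s$-th. Consequently, any set of at least $m+2\mu\log(2m)$ of the first $s$ rows contains a ladder of capacity $m$. Indeed, take the rungs in order and skip $\mu$ rows after each. This uses at most $m+L+\mu L$ rows.

**Lemma 3.4.** *Let $m_*=\min\{2^{-25}N,\ 2^{N/(300\mu)-1}\}$.*

*(i) If $m_*\ge3$, then $T$ is within $O(N/m_*)$ steps of an $N$-sorted list.*

*(ii) If $\eta\le2^{-33}N$, then $T$ is within 200 steps of an $N$-sorted list.*

*Proof.* For (i), apply (S1) repeatedly with $q\le\lfloor m_*/3\rfloor$, taking $q$ as large as possible. Each round costs at most 56 steps by Lemma 3.3.

For (ii), note that $N\ge2^{33}$. Apply (S1) and Lemma 3.3 once with $q=\lceil2^{-27}N\rceil$, which is allowed because $3q\le2^{-25}N$. After at most 56 steps, the list is $s$-sorted with $s\ge2^{-27}N\ge64\eta$.

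From now on, the sorted rows supply the ladder. Let $q=\min\{N-s,\lceil0.3s\rceil\}$. Since $0.1s\ge3\eta+3$, we have $3q\le s$ and

$$s-\mu\ \ge\ 0.9s+3+2\eta\ \ge\ 3q+2\mu\log(6q).$$

By (S2), the first $s-\mu$ rows contain a ladder of capacity $3q$ that clashes with no row after the $s$-th. By (S1) and Lemma 3.2, two steps make the list $(s+q)$-sorted.

As $1.3^{72}>2^{27}$, at most 72 such rounds are needed. The total is at most $56+144=200$. □

*Proof of Theorem 3.1.* Under either hypothesis, $\eta\le N/300$, and hence $m_*=2^{-25}N$. If $m_*<3$, then (i) follows from (2), and the hypothesis of (ii) does not hold. Otherwise we sort both tables by Lemma 3.4. It remains to join two consistent $N$-sorted lists in 40 steps. Their key columns are already equal.

Split the positions into five intervals, each of length at most $\lceil N/5\rceil$, and put $m=2\lceil N/5\rceil$. Let $R$ be a union of two intervals. At least $N-m-4\mu\ge m+2\eta$ positions differ by at least $\mu$ from every position in $R$. By (S2), the rows at these positions contain a ladder of capacity $m$, and they do not clash with $R$. So two steps suffice for any consistent change of the non-key columns within $R$.

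For each column $j$ with $4\le j\le k$, write the required permutation as a product of two involutions. Every swap lies within one of the ten unions of two intervals. We can therefore perform the first involutions of all these columns in 20 steps, and the second involutions in 20 more. During the latter, we also set the last column to its final values.

The total in case (ii) is at most $200+40+200=440$. □

### 3.4 Tightness

**Theorem 3.5.** *Let $d=3$ and $|A_1|=|A_2|=|A_3|=n\ge2$, and let $\mathcal Q$ consist of the three 1-dim cuboids. Let $D$ be the largest distance between $N$-row tables in which every exact count equals $N/n$. Then*

$$\frac{2N}{3n^4\,3^{3n/2}}\ \le\ D\ \le\ O\big(1+N\,2^{-n/300}\big).$$

*Proof.* Here there is only one $N$-sorted list. So $D=O(N/m_*)$, by Lemma 3.4(i) if $m_*\geq3$ and by (2) otherwise. This is the upper bound.

For the lower bound, we use the standard estimate on primitive trades [15, Chapter 4]. Each is a combination of at most $n^3$ circuits of the constraint matrix, with coefficients in $[0,1]$. A circuit has at most $3n$ nonzero entries. Each entry is bounded by a minor, hence by $3^{3n/2}$ by Hadamard's inequality. Thus $S_{\mathcal Q}\le3n^43^{3n/2}$.

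Now apply (2) to the tables with $N/n$ copies of each row $(i,i,i)$ and of each row $(i,i+1\bmod n,i)$, respectively. Their $L^1$ distance is $2N$. □

In particular, $D$ tends to infinity with $N$ when $n\le\frac13\log N$. So the logarithm in Theorem 3.1 cannot be removed.

## 4. BOUNDING DISTANCES FOR OVERLAPPING CUBOIDS

When the exact cuboids overlap, columns can no longer be permuted independently. We replace ladders by an algebraic construction, which applies to dense tables.

Let $I$ be the set of dimensions common to all exact cuboids. A *slice* is the set of base cells over one cell of $I$. If $I=\emptyset$, the only slice is $\Omega$.

**Theorem 4.1.** *Suppose $|\mathcal Q|\ge3$. There is a constant $\kappa$, depending on $d$ and $\mathcal Q$ but not on the cardinalities of the dimensions, with the following property. Let $T,T'$ be consistent $N$-row tables whose base counts are all at least $\lambda\ge\kappa$. Suppose $|A_i|\ge\kappa\log N$ for every $i\notin I$. If the tables differ in exactly $\nu$ slices, then*

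$$\nu\ \le\ \mathrm{dist}(T,T')\ \le\ \kappa\,\nu\left(1+\frac{\|T-T'\|_\infty}{\lambda}\right).$$

The restriction of a trade to a slice is a trade. Hence a primitive trade lies in one slice, and the distance is the sum of the distances within slices. This gives the lower bound.

Within a slice, the exact cuboids are the sets $C\setminus I$. They are incomparable and have no common dimension. So for the rest of this section we assume $I=\emptyset$, and we prove the upper bound for tables with at most $N$ rows.

### 4.1 Amplifiers

In this subsection, every dimension has an unlimited supply of values, and vectors have finite support. A *circuit* is a nonzero trade $a$ such that every real vector with zero exact cuboids, supported within the support of $a$, is a multiple of $a$. A circuit with an entry $\pm1$ is primitive.

Let cells $c,c'$ differ exactly in a non-computable set $K$ of dimensions. Then

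$$\beta(c,c')=\bigotimes_{i\in K}(e_{c_i}-e_{c'_i})\otimes\bigotimes_{i\notin K}e_{c_i}$$

is a trade, because every exact cuboid omits a dimension of $K$. If $K$ is minimal non-computable, this trade is a circuit. Indeed, a vector on these $2^{|K|}$ cells with zero exact cuboids sums to zero along every edge of the cube that they form.

**Lemma 4.2.** *Let $a,a'$ be circuits whose supports share exactly one value in each dimension. Let $c$ be the cell formed by these values, and suppose $a(c)=-a'(c)\ne0$. Then $a+a'$ is a circuit.*

*Proof.* The two supports meet only in $c$. Let $h$ have zero exact cuboids and be supported within the support of $a+a'$. Write $h=h_1+h_2$ according to the two supports, and let $\gamma$ be the sum of the entries of $h_1$.

For $C\in\mathcal Q$, the vector $h_1[C]=-h_2[C]$ can be nonzero only at the projection of $c$. So it equals $\gamma e_c[C]$. Hence $h_1-\gamma e_c=xa$ and $h_2+\gamma e_c=x'a'$ for some reals $x,x'$. Evaluating at $c$ gives $x=x'$, so $h=x(a+a')$. □

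Let $M_{\mathcal Q}$ be the matrix that maps a table to its exact cuboids. It is *unimodular* if all bases formed from its columns generate the same lattice. We use the following consequence of the classification of Bernstein and O'Neill [3, Theorem 4.3]:

> If every dimension has four values and $M_{\mathcal Q}$ is unimodular, then $|\mathcal Q|\le2$.

With four values per dimension, their list retains only complexes built from at most two simplices by adding cone and ghost vertices. Such complexes have at most two facets.

**Lemma 4.3.** *There are a circuit $a$, an integer $r\ge2$, and cells $p,q$ that differ in every dimension, such that $a(p)=r$ and $a(q)=-1$.*

*Proof.* Start with the values $1,2,3,4$ in each dimension. Call a basis of columns of $M_{\mathcal Q}$ *integral* if it generates all columns over $\mathbb Z$.

An integral basis exists. Put $K(c)=\{i:c_i\ne1\}$, and take the cells $c$ for which $K(c)$ is computable. For any other cell, $\beta(c,(1,\dots,1))$ expresses its column through cells with smaller $K(\cdot)$. So the chosen columns generate. For independence, take a nonzero combination of the chosen cells and a cell $c$ in its support with $K(c)$ maximal. The coefficient of $c$ appears as an entry of the computable cuboid $K(c)$, so the exact cuboids of the combination are not all zero.

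Suppose that every column has coordinates in $\{0,\pm1\}$ in every integral basis. Then exchanging one column keeps a basis integral. Since any two bases are connected by exchanges, all bases are integral. This makes $M_{\mathcal Q}$ unimodular, contradicting $|\mathcal Q|\ge3$.

So some column has a coordinate $\rho$ with $|\rho|\ge2$ in an integral basis. The corresponding linear dependence is a circuit $a$ with $a(p)=\rho$ and $a(q)=-1$ for some cells $p,q$.

Suppose $p_i=q_i$. Some $C\in\mathcal Q$ omits $i$. The set $C\cup\{i\}$ is not computable, so it contains a minimal non-computable set $K$, and $i\in K$. Obtain $q'$ from $q$ by putting unused values in the dimensions of $K$.

By Lemma 4.2, $a+\beta(q,q')$ is a circuit. Its entries at $p$ and $q'$ are $\rho$ and $\pm1$. Replace $(a,q)$ by this circuit and $q'$, changing the overall sign if necessary. The two cells now differ in more dimensions than before. After at most $d$ repetitions, they differ in all.

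If now $\rho=a(p)>0$, we are done. Otherwise, take a copy $a'$ of $a$ with distinguished cells $p',q'$, where $p'=q$ and all other values are unused. By Lemma 4.2, $\rho a+a'$ is a circuit. It has entry $\rho^2$ at $p$ and entry $-1$ at $q'$. □

Fix such a circuit $a$, which we call the *amplifier*. Put $\alpha=\|a\|_\infty\ge r$. Let $b$ bound the number of values that $a$ uses in any dimension, and put $\theta=1/(4dbr)$. These constants depend only on $d$ and $\mathcal Q$. A box is *small* if $|B_i|\le\theta|A_i|$ for all $i$.

### 4.2 Trades on a Small Box

**Lemma 4.4.** *Let $T$ have at most $N$ rows and all base counts at least $\Lambda\ge\alpha r$. Suppose $|A_i|\ge4db\log N$ for all $i$. If $v$ is a trade supported on a small box $B$ and $\|v\|_\infty\le\Lambda/\alpha$, then $\mathrm{dist}(T,T+v)\le2$.*

*Proof.* Let $\sigma_i\ge0$ be the largest integer with $r^{\sigma_i}\le|A_i|/(4db)$. Then $|B_i|\le r^{\sigma_i}$. Let $\tau\ge2$ be the largest integer with $\alpha r^{\tau-1}\le\Lambda$. Then $\|v\|_\infty\le r^\tau$.

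Put $\sigma=\sum_i\sigma_i$ and $J=\sigma+\tau$. Since $r^J\le|\Omega|\Lambda\le N$, we have $J\le\log N$.

*Chaining.* Take copies $a_1,\dots,a_J$ of the amplifier, with distinguished cells $p_j,q_j$. Identify $p_{j+1}$ with $q_j$, and use new values otherwise. By Lemma 4.2,

$$\bar g=\sum_{j=1}^J r^{J-j}a_j$$

is a circuit. It has $\bar g(p_1)=r^J$ and $\bar g(q_J)=-1$, so it is primitive. Each cell in its support belongs to exactly one copy.

The *level* of a value is the index of the first copy that uses it. Since $p_j$ and $q_j$ share no value, copy $j$ uses only levels $j-1$ and $j$.

*Spreading.* Set $s_{i,1}=r^{\sigma_i}$. To pass from level $j$ to level $j+1$, divide by $r$ one of the sizes $s_{i,j}$ that exceed 1, visiting the dimensions in cyclic order. Keep the other sizes unchanged, and change nothing if all sizes equal 1.

In each dimension, a given size above 1 persists for at most $d$ levels. Hence

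$$\prod_i s_{i,j}=r^{\max\{0,\,\sigma-j+1\}},\qquad b\sum_{j=1}^J s_{i,j}\le b\,(J+2dr^{\sigma_i})\le|A_i|.$$

We can therefore replace every value of level $j$ in dimension $i$ by a class of $s_{i,j}$ values of $A_i$, with all classes disjoint. Every cell of $\bar g$ becomes a box. We choose the classes so that the box of $p_1$ contains $B$.

Define $g$ by spreading each entry of $\bar g$ evenly over its box. Every entry of $g[C]$ is zero or an entry of $\bar g[C]$ divided by a product of class sizes. So $g$ has zero exact cuboids.

Consider a cell of copy $j$. The number of cells in its box is a power of $r$. This number is at least $r^{\sigma-j+1}$ and at most $r^{\max\{0,\sigma-j+2\}}\le r^{J-j}$. The entry being spread is $r^{J-j}$ times an integer of absolute value at most $\alpha$. Thus $g$ is an integer vector, and

$$\|g\|_\infty\le\alpha r^{\tau-1}\le\Lambda.$$

On the box of $p_1$, every entry of $g$ equals $r^\tau$.

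*Primitivity.* Let $g'$ be either $g$ or $g+v$. No box contains entries of $g'$ of both signs, and the sums of $g'$ over the boxes form $\bar g$.

If $h\sqsubseteq g'$ is a trade, its sums over the boxes form a trade $\bar h\sqsubseteq\bar g$. So $\bar h$ is $0$ or $\bar g$. As there is no cancellation within a box, $h$ is $0$ or $g'$.

Both $g$ and $g+v$ are therefore primitive. The vectors $T+g+v$ and $T+v$ are nonnegative, so $T,\ T+g+v,\ T+v$ is a path of two steps. □

### 4.3 General Trades

Put $t=4/\theta$, which is an integer.

**Lemma 4.5.** *Suppose $\theta|A_i|\ge2$ for all $i$. Every trade $u$ is a sum of at most $(2t)^d$ trades, each supported on a small box and with entries at most $t^d\|u\|_\infty$ in absolute value.*

*Proof.* Fix $i$ and put $w=\lfloor\theta|A_i|/2\rfloor\ge|A_i|/t$. Split $A_i$ into $t_i\le t$ groups $G_1,\dots,G_{t_i}$ of size at most $w$, with $|G_1|=w$.

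Let $\phi_1:A_i\to G_1$ be the identity on $G_1$ and injective on each group. For $j\ge2$, let $\phi_j$ be the identity on $G_j$ and agree with $\phi_1$ elsewhere. For every $x\in A_i$,

$$e_x=\sum_{j=1}^{t_i}e_{\phi_j(x)}-(t_i-1)\,e_{\phi_1(x)}.$$

So the identity on $\mathbb Z^{A_i}$ is a signed sum of at most $2t$ linear maps that relabel values. Each relabeling is at most $t$-to-one and has at most $2w\le\theta|A_i|$ values in its image.

Take the tensor product of these identities over all dimensions and apply it to $u$. Relabeling commutes with taking cuboids, so every term is a trade. The bounds on supports and entries follow. □

**Lemma 4.6.** *For every $y\in\mathbb R^\Omega$ with zero exact cuboids, there is a trade $z$ with $\|y-z\|_\infty\le2^{d-1}$.*

*Proof.* Number the values of each dimension $1,2,\dots$. Put $f_1=e_1$ and $f_j=e_j-e_{j-1}$ for $j\ge2$. The vectors $f_c=f_{c_1}\otimes\dots\otimes f_{c_d}$ form a basis of $\mathbb R^\Omega$.

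Projection on $C$ annihilates $f_c$ if $c_i\ge2$ for some $i\notin C$. It maps the remaining $f_c$ to independent vectors. Hence $y$ is a combination of those $f_c$ that are trades.

Round each coefficient to the nearest integer. The bound holds because each base cell lies in the support of at most $2^d$ basis vectors. □

*Proof of Theorem 4.1.* Put $\delta=1/(4\alpha(2t^2)^d)$. Take $\kappa$ large enough that $\lambda\ge\max\{4\alpha r,\ 2^{d+1}/\delta\}$ and that the cardinality hypotheses of Lemmas 4.4 and 4.5 hold.

First let $U$ be a table consistent with $T$ whose counts are all at least $\lambda/2$. Let $u$ be a trade with $\|u\|_\infty\le\delta\lambda$, and decompose it by Lemma 4.5. The maximum norms of the pieces add up to at most $\lambda/(4\alpha)$. So as we add the pieces to $U$ one at a time, all counts stay at least $\lambda/4$. Lemma 4.4, with $\Lambda=\lambda/4$, applies to every piece and gives

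$$\mathrm{dist}(U,U+u)\le2(2t)^d.\tag{3}$$

Now suppose $T\ne T'$, and put $P=\lceil2\|T-T'\|_\infty/(\delta\lambda)\rceil$. By Lemma 4.6, choose trades $u_j$ within $2^{d-1}$ of $(j/P)(T'-T)$ in the maximum norm, with $u_0=0$ and $u_P=T'-T$.

Every count of $T+u_j$ is at least $\lambda-2^{d-1}\ge\lambda/2$. Moreover,

$$\|u_{j+1}-u_j\|_\infty\le\delta\lambda/2+2^d\le\delta\lambda.$$

By (3), $\mathrm{dist}(T,T')\le2(2t)^dP$. Enlarging $\kappa$ completes the proof. □

## 5. DISTANCE AND NOISE

Our first consequence holds at every table, so it also limits methods that adapt the noise to the data, such as [12].

**Corollary 5.1.** *Fix exact counts satisfying the hypotheses of Theorem 3.1(i), and let $D$ be the constant in that theorem. Let $\mathcal K$ be $\epsilon$-private subject to $\mathcal Q$. For any two tables with these counts, the probabilities of any output event differ by a factor of at most $\exp(D\epsilon)$. For any random table $T$ with these counts, the mutual information between $T$ and $\mathcal K(T)$ is at most $D\epsilon$ nats.*

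*Proof.* The first statement follows from (1). It bounds the relative entropy between any two output distributions by $D\epsilon$. By convexity, the same bound holds between each output distribution and their mixture. □

The second consequence says that the error on every non-computable cuboid is proportional to the number of rows.

**Corollary 5.2.** *Suppose $|\mathcal Q|\ge3$ and $I=\emptyset$, and let $\kappa$ be as in Theorem 4.1. Let $N=2\lambda|\Omega|$ for an integer $\lambda\ge\kappa$, and suppose every $|A_i|$ is even and at least $\kappa\log N$. Let $C$ be non-computable, and let $\mathcal K$ be an estimator of $C$ that is $\epsilon$-private subject to $\mathcal Q$. Then some $N$-row table $T$ with uniform exact cuboids satisfies*

$$\Pr\big[\|\mathcal K(T)-T[C]\|_1\le N/8\big]\ \le\ \exp\big(2\kappa\epsilon-\mathrm{size}(C)/2^{|C|+3}\big).$$

*Proof.* Pair up the values of each dimension of $C$, giving the two members of each pair opposite signs. This partitions the cells of $C$ into $M=\mathrm{size}(C)/2^{|C|}$ cubes. For a base cell $c$, let $j(c)$ be the cube containing its projection, and let $\chi(c)$ be the product of its signs. For $\xi\in\{\pm1\}^M$, put

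$$T_\xi(c)=2\lambda+\lambda\,\xi_{j(c)}\,\chi(c).$$

Every exact cuboid omits a dimension of $C$. So $T_\xi$ is consistent with the constant table $T_0=2\lambda$, and Theorem 4.1 gives $\mathrm{dist}(T_\xi,T_0)\le2\kappa$.

Changing $\xi_j$ changes $T_\xi[C]$ only on cube $j$, by $N/M$ in $L^1$ norm. For any fixed output, one of the two choices of $\xi_j$ therefore causes error at least $N/(2M)$ on that cube. A total error of at most $N/8$ allows at most $M/4$ such choices. For uniformly random $\xi$, Hoeffding's inequality bounds the probability of this by $\exp(-M/8)$.

Apply this to the output $\mathcal K(T_0)$, use (1), and average over $\xi$. □

For comparison, with at most two exact cuboids the Laplacian mechanism of [1] has expected error at most $\mathrm{size}(C)\,S_{\mathcal Q}/\epsilon$. This is polynomial in the cardinalities and independent of $N$. The consistency step of [1] cannot evade either corollary, because it preserves privacy.

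## 6. RELATED WORK

Induced neighbors and the 2-dim sensitivity formula are due to Kifer and Machanavajjhala [11]. The extension to any two cuboids is in [1], which also discusses weaker neighbor relations. Blowfish privacy [9] makes the protected pairs part of a policy. Cho and Awan [5] require that each feasible replacement of a row have at least one protected counterpart. Our results concern Definition 2.1 and do not rule out useful mechanisms under such weaker requirements.

Primitive trades are known to be large. De Loera and Onn [7] show that Markov bases of three-way tables contain arbitrary integer patterns, and Berstein and Onn [4] give exponential lower bounds on Graver complexity. Chains of multiplications are a standard source of large Graver elements, as in [10], and our ladders and amplifiers use that idea. Those constructions exhibit particular long trades. Here, long trades are made to absorb an arbitrary prescribed change to a given table.

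The closest results on distances are those of Stanley and Windisch [14]. For a fixed matrix, they show that the diameter grows linearly when the right-hand side is dilated. They also obtain the bound $2|\Omega|-2$ when any *multiple* of a primitive trade counts as one step. Such a step does not join induced neighbors, so that bound does not enter (1). Our bounds use single primitive trades and do not depend on the cardinalities. Theorem 3.5 shows that, for three 1-dim cuboids, the linear growth begins only at $N=2^{\Theta(n)}$.

Balinski and Russakoff [2] proved that the assignment polytope has diameter at most two. In our terms, this is the case of two exact cuboids with all counts equal to one. The quadratic diameter bound of [6] for axial three-way transportation polytopes concerns a different graph, formed by the vertices and edges of the real polytope.

Lemma 4.2 is a form of the matroid 2-sum [13], and the exchange argument in Lemma 4.3 is classical. Corollary 5.2 is a packing argument in the style of Hardt and Talwar [8].

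## 7. CONCLUSIONS

Under the hypotheses of Theorem 3.1, protecting all induced neighbors amounts to protecting the whole table at once, up to a constant factor in $\epsilon$. Under those of Theorem 4.1, with comparable base counts, it amounts to protecting whole slices. In these regimes, a publisher who must release three exact cuboids and also wants accurate noisy cuboids needs a weaker neighbor relation.

We have not determined the best constants. For overlapping cuboids, we have not treated sparse tables, or dimensions outside $I$ that have only a few values.

## 8. REFERENCES

[1] Background knowledge in differential privacy: Exact cuboids in a noisy data cube. Manuscript.

[2] M. L. Balinski and A. Russakoff. On the assignment polytope. *SIAM Review*, 16(4):516–525, 1974.

[3] D. I. Bernstein and C. O'Neill. Unimodular hierarchical models and their Graver bases. *Journal of Algebraic Statistics*, 8(2), 2017. arXiv:1704.09018.

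[4] Y. Berstein and S. Onn. The Graver complexity of integer programming. *Annals of Combinatorics*, 13:289–296, 2009.

[5] Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

[6] J. A. De Loera, E. D. Kim, S. Onn, and F. Santos. Graphs of transportation polytopes. *Journal of Combinatorial Theory, Series A*, 116(8), 2009.

[7] J. A. De Loera and S. Onn. Markov bases of three-way tables are arbitrarily complicated. *Journal of Symbolic Computation*, 41:173–181, 2006.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[9] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[10] C. Hunkenschröder, K.-M. Klein, M. Koutecký, A. Lassota, and A. Levin. Tight lower bounds for block-structured integer programs. arXiv:2402.17290.

[11] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, pages 193–204, 2011.

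[12] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

[13] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[14] C. Stanley and T. Windisch. Heat-bath random walks with Markov bases. *Advances in Applied Mathematics*, 92, 2018. arXiv:1605.08386.

[15] B. Sturmfels. *Gröbner Bases and Convex Polytopes*. American Mathematical Society, 1996.
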